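\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rden}{\rho_n^{\mathrm{den}}}
\newcommand{\rgeo}{\rho_n^{\mathrm{geo}}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Goodness-of-fit on an unknown manifold: minimax rates via triples of neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether $n$ i.i.d.\ points are uniformly distributed on their support, an unknown compact $m$-dimensional submanifold of $\R^d$ without boundary, with reach bounded below and volume bounded above. The alternatives are densities that are bounded below and H\"older of known order $s\le 2$. The minimax separation rate in $L^2$ is
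\[
\max\big\{n^{-2s/(4s+m)},\ n^{-1/m-2/(m+4)}\big\}.
\]
The lower bound always holds up to a constant. The upper bound holds up to a constant if $s=2$ or if the first term is strictly the larger one, and up to a factor $n^{o(1)}$ otherwise. The first term is the rate for a known manifold. Thus not knowing the manifold leaves the rate unchanged if $m\le14$ or $s\le3/2$, and it costs a power of $n$ if $s=2$ and $m\ge15$.
\end{abstract}

\section{Introduction and summary}

Goodness-of-fit tests built from nearest neighbor distances go back to Bickel and Breiman \cite{BB}. Using the limit theory of \cite{PY}, Ebner, Henze and Yukich \cite{EHY} carried such tests over to data on an $m$-dimensional manifold $\M\subset\R^d$. Their statistic can be evaluated without knowing $\M$, since it involves only $m$, the hypothetical density and Euclidean distances between data points. Its calibration does require $\M$. The centering in the central limit theorem depends on $\M$, and critical values are simulated for one space at a time. The tests in \cite{Br}, \cite{ENS} and \cite{Gi} also take the space as given.

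This paper asks how well one can test when the manifold is unknown. The difficulty is that a small wrinkle carries extra volume, and so it attracts extra points just as a rise in the density does.

Fix $1\le m<d$, $s\in(0,2]$ and a sufficiently large constant $A\ge A_0(m,d)$. Let $\mathcal P_s$ be the class of pairs $(\M,f)$ with the following properties. The set $\M$ is a compact $m$-dimensional $C^2$ submanifold of $\R^d$ without boundary, with reach at least $1$ and volume $|\M|\le A$. The function $f\ge 1/A$ is a probability density on $\M$, and it extends to a function on $\R^d$ with $s$-H\"older norm at most $A$. For $s=1$ this norm controls the Lipschitz constant of $f$, and for $s=2$ that of $\nabla f$. A lower bound on the reach (see \cite{Fe}) is the usual regularity assumption in manifold learning, and $s\le2$ is the range in which H\"older smoothness is intrinsic to a $C^2$ manifold.

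Given i.i.d.\ $X_1,\dots,X_n$ with density $f$ on $\M$, we test
\[
H_0:\ f\text{ is constant on }\M .
\]
Write $\|\cdot\|$ for the norm of $L^2(\M)$ and put $\Delta(\M,f):=\|f-1/|\M|\,\|=\min_{c\in\R}\|f-c\|$. The minimax risk at separation $\rho$ is
\[
R_n(\rho):=\inf_\psi\Big\{\sup_{\Delta(\M,f)=0}\E\psi+\sup_{\Delta(\M,f)\ge\rho}\E(1-\psi)\Big\},
\]
where $\psi$ runs over all tests and both suprema are over $\mathcal P_s$.

On a known cube the critical separation is $n^{-2s/(4s+m)}$ (see \cite{In} and \cite{APS}). A test of uniformity on an unknown full-dimensional support is given in \cite{BCP}. The discrete problem with unknown support was introduced in \cite{BC} and solved in \cite{DKS}, by means of double and triple collisions. An unknown $C^2$ manifold and its volume measure can be estimated at the rate $n^{-2/m}$, up to logarithms, in the Hausdorff and Wasserstein distances respectively (see \cite{AL} and \cite{Di}). For $s=2$ and $m\ge9$, the deviations detected below are of smaller order than this. We know of no published separation rate for an unknown manifold.

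Section \ref{secmain} states the results. Section \ref{secupper} constructs a test based on triples of neighbors. Section \ref{seclower} proves the lower bound, by constructing uniform and non-uniform random surfaces that pairs of points cannot tell apart. We close with some open problems.

\section{Main results}\label{secmain}

Put
\[
\rden:=n^{-2s/(4s+m)},\qquad \rgeo:=n^{-1/m-2/(m+4)},\qquad \rho_n:=\max\{\rden,\rgeo\}.
\]

\begin{theo}\label{upper}
For each $\kappa>0$ we have $R_n(n^\kappa\rho_n)\to0$. If $s=2$, or if $\rgeo=o(\rden)$, then
\[
\lim_{C\to\infty}\limsup_{n\to\infty}R_n(C\rho_n)=0 .
\]
\end{theo}

\begin{theo}\label{lower}
For all $1\le m<d$ and $s\in(0,2]$,
\[
\lim_{c\to0}\liminf_{n\to\infty}R_n(c\rho_n)=1 .
\]
\end{theo}

\noindent{\em Remarks.} (i) If $\M$ is known, the rate $\rden$ is attainable for all $m$ and $s$. Indeed, let $U$ be the uniform law on $\M$. In the notation of Section \ref{secupper}, the statistic $\int K_b(P_1-U)\dd(P_2-U)$ has mean $\Delta^2+O(b^s\Delta)$ and variance $O(n^{-2}b^{-m}+\Delta^2/n)$, and one takes $b^s=\rden$.

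\medskip
(ii) If $m\le14$, then $\rgeo=o(\rden)$ for every $s\le2$. If $m\ge15$, this holds exactly for
\[
s<s_m:=\frac{m(3m+4)}{2(m-4)(m+2)},
\]
where $3/2<s_m<2$ and $s_m\to3/2$. In these cases the rate for a known manifold is attained, without a logarithmic loss. For $s_m<s\le2$ no test attains it, and further smoothness of $f$ no longer improves the exponent.

\medskip
(iii) The exponent of $\rgeo$ arises as follows. In a ball of radius $t$ around a data point, curvature distorts the apparent density by $O(t^2)$. The variance of the apparent density can be estimated from the roughly $n^3t^{2m}$ triples of diameter $t$. After subtracting the same statistic computed in estimated tangent planes, each triple contributes noise of order $n^{-2/m}$. The equation $t^4=n^{-2/m}(n^3t^{2m})^{-1/2}$ gives $t^2=\rgeo$.

\medskip
(iv) Let $f_0$ be a given function on $\R^d$, bounded away from zero and bounded in $C^2$. For $A$ large enough, both theorems hold for the hypothesis that $f/f_0$ is constant on $\M$, with $\Delta=\min_c\|f/f_0-c\|$. In Section \ref{secupper} one weights each $X_i$ by $1/f_0(X_i)$. In Section \ref{seclower} one multiplies the Poisson intensity by a constant multiple of $f_0$, which multiplies the two $k$-point measures compared there by the same function, bounded by $C^k$.

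\medskip
(v) Several ideas are borrowed. Triple counts, and lower bounds that match counts of single points and of pairs, come from the discrete problem (see \cite{BC}, \cite{DKS}). Third order statistics with two unequal resolutions occur in \cite{KP} and \cite{RLTV}, and moment matching priors in \cite{LNS}. Creating volume by wrinkling goes back to Nash \cite{Na}.

\section{The test and proof of Theorem \ref{upper}}\label{secupper}

Below, $c$ and $C$ are positive constants that may change from line to line, $n$ is large, and all bounds are uniform over $\mathcal P_s$. It suffices to show $\lim_{C\to\infty}\limsup_nR_n(C\eps)=0$ in two cases:
\begin{itemize}
\item[(A)] $s=2$ and $\eps=\rho_n$;
\item[(B)] $s<2$, and $\eps$ is a negative power of $n$ with $\eps\ge\rden$ and $\eps/\rgeo\to\infty$.
\end{itemize}

\subsection{Scales and kernels}

Let $\eta=0$ in case (A), and let $\eta>0$ be small in case (B). Put $\delta:=n^{-1/m}$ and $b:=\eps^{1/s}$. Let $t$ be the largest number $2^jb$, $j\ge0$, not exceeding $n^{-\eta}\eps^{1/2}$, and put $\ell:=\max\{\delta,n^\eta t\}$. The letter $r$ runs through the $O(\log n)$ scales $b,2b,\dots,t/2$, of which there are none in case (A). With $r$ we associate $L:=\min\{\ell,n^\eta t^2/r\}$. Then
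\begin{equation}\label{scales}
r/L\le n^{-\eta},\quad rL\le n^{-\eta}\eps,\quad n^{-2}b^{-m}\le\eps^4,\quad \ell^6\log n=o(\eps^2).
\end{equation}

In a ball of fixed radius around any $z_0\in\M$, the manifold is the graph over its tangent plane of a function $v$ with $v(0)=0$, $Dv(0)=0$ and $|D^2v|\le C$ (see \cite{Fe}, \cite{AL}). We call these tangent coordinates at $z_0$. The volume element is $J(Dv)\dd x$, where
\[
J(P)=\det(I+P^\top P)^{1/2}=1+\tfrac12|P|^2+O(|P|^4).
\]

A kernel is a compactly supported smooth function of $|z|^2$. Its integral and moments are taken over an $m$-dimensional subspace. Write $K_u:=u^{-m}K(\cdot/u)$ and $K_u\mu(z):=\int K_u(z'-z)\mu(\mathrm dz')$, and identify a function $g$ on $\M$ with the measure $g\dd z$. If $K$ has integral one, Taylor expansion in tangent coordinates gives
\begin{equation}\label{bias}
K_u1=1+O(u^2),\qquad K_ug=g+O(u^s)\qquad\text{on }\M
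\end{equation}
for $g$ of bounded $s$-H\"older norm. We also use that averaging over small balls is bounded on $L^2(\M)$.

Fix $N$ such that $n^{-\eta N}\le b^4$ in case (B). Let $K$ be a kernel supported in $|z|\le1/2$, with integral one and vanishing moments of orders $1,\dots,N$. Put $G:=K-K_2$ and write $G(e)=k(|e|^2)$. Let $B\ge0$ be a kernel supported in $|y|\le1$ with integral one, and put $\beta:=\int B(y)y_1^2\dd y$. Define
\begin{align*}
\Phi(e,y)&:=B(y)\big\{k(|e|^2)+k'(|e|^2)\big(\beta^{-1}\langle e,y\rangle^2-|e|^2\big)\big\},\\
F_r(z_1,z_2,z_3)&:=(rL)^{-m}\,\Phi\big((z_2-z_1)/r,\,(z_3-z_1)/L\big).
\end{align*}
The role of $z_3$ is to remove, to first order, the normal component of the chord $z_2-z_1$. Since $2k'(|e|^2)e_ie_j=e_j\partial_iG(e)$, integration by parts shows that, on each $m$-dimensional subspace,
\begin{equation}\label{moments}
k(|e|^2)\text{ and }k'(|e|^2)e_ie_j\text{ have vanishing moments of orders }0,\dots,N.
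\end{equation}
Finally, let $\chi\ge0$ be a kernel that equals one for $|z|\le2\sqrt d$.

\begin{lemm}\label{geom}
Let $a\in\M$ and $\psi(z):=\chi((z-a)/\ell)$. For $z_1,z_2,z_3\in\M$,
\begin{itemize}
\item[(a)] $\big|\int_\M\psi(z_1)F_r\dd z_i\big|\le CrL\cdot L^{-m}$ for $i=1,2$;
\item[(b)] $\big|\int_\M F_r\dd z_3-G_r(z_2-z_1)\big|\le CLr^{-m}$;
\item[(c)] $\big|\int_{\M^3}\psi(z_1)F_r\dd z_1\dd z_2\dd z_3\big|\le C\ell^mr^2L^2$.
\end{itemize}
\end{lemm}

\noindent{\em Proof.} (a) For $i=1$, use tangent coordinates at $z_2$. The normal components of $z_1$, $z_3$ and $a$ are $O(r^2)$, $O(L^2)$ and $O(\ell^2)$. Projecting $z_1$ onto the tangent plane therefore changes the inner products on which $\psi\Phi$ depends by $O(rL)$. The volume element is $1+O(r^2)$. By Taylor expansion in $r/L$ and \eqref{moments}, the integral over the plane is $O(L^{-m}(r/L)^N)$. For $i=2$, argue in the same way at $z_1$.

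(b) The arguments $e,y$ of $\Phi$ are within $O(L)$ of the tangent space at $z_1$. On that space $\int\Phi(e,y)\dd y=G(e)$.

(c) With $y=(z_3-z_1)/L$, put
\[
\alpha(z_1):=L^{-m}\int_\M B(y)\dd z_3,\qquad \Pi(z_1):=\beta^{-1}L^{-m}\int_\M B(y)\,yy^\top\dd z_3 .
\]
Insert the factor $1=\int_\M B_L(z_1-z_0)\dd z_0/\alpha(z_1)$. Only points $z_0$ within $C\ell$ of $a$ contribute, so it suffices to bound the integral for fixed $z_0$ by $Cr^2L^2$.

Use tangent coordinates at $z_0$, with $z_1=(x,v(x))$ and $|x|\le L$. Write $\OO(L^j)$ for a function of $x$ that is bounded by $CL^j$ and has Lipschitz constant at most $CL^{j-1}$. Both $v/L$ and $Dv$ are $\OO(L)$. Hence $\alpha=1+\OO(L^2)$, and the tangential, normal and mixed blocks of $\Pi$ are
\[
I+\OO(L^2),\qquad\OO(L^2),\qquad p+\OO(L^3),
\]
where $p(x):=(\beta L)^{-1}\int_{\R^m}B(y)v(x+Ly)y^\top\dd y$. As the normal component of $a$ is $O(\ell^2)$, we also have
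\[
\omega(x):=\psi(z_1)B(z_1/L)J(Dv(x))/\alpha=\omega_0(x)+\OO(L^2),
\]
where $\omega_0(x):=\psi(x,0)B(x/L)$. The derivatives of order $j$ of $\omega_0$ and of $p/L$ are $O(L^{-j})$.

Let $z_2$ lie above $x+re$, and put
\[
S:=\int_0^1Dv(x+ure)\dd u,\qquad P:=Dv(x+re),\qquad E:=(e,Se).
\]
The integral to be bounded is $L^{-m}\iint H\dd x\dd e$, where
\[
H(x,e,S,P):=\omega J(P)\big\{\alpha k(|E|^2)+k'(|E|^2)(E^\top\Pi E-\alpha|E|^2)\big\}.
\]
Regard $S$ and $P$ as free variables of size $O(L)$. On expanding, the two terms $\pm\alpha k'|Se|^2$ cancel. Thus $H=H(x,e,0,0)+H_2+H_4$, where
\[
H_2:=\omega_0\big\{\tfrac12k(|e|^2)|P|^2+2k'(|e|^2)\langle Se,pe\rangle\big\}
\]
and each term of $H_4$ has order at least four in $(L,S,P)$. In particular, the second derivatives of $H_4$ in $(S,P)$ are $O(L^2)$. Its first derivatives at $S=P=Dv(x)$ are $\OO(L^3)$, even in $e$ and supported in $|x|\le L$.

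If $S$ and $P$ are frozen at $Dv(x)$, then $\int H\dd e$ is an integral over the tangent space at $z_1$, and it vanishes by \eqref{moments}. So does $\int H_2\dd e$. It remains to bound the integrals of $H_2$ and of $H_4$ minus its frozen value.

In $\iint H_2$, translate $x$ so that $Dv$ is evaluated at $x$, and expand $\omega_0$ and $\omega_0p$. By \eqref{moments} the result is $O(L^{m+2}(r/L)^N)$. For $H_4$, use Taylor's formula in the increments of $S$ and $P$, which are $O(r)$. The quadratic remainder is $O(L^2r^2)$. The linear part consists of averages of terms $\int\Gamma(x,e)\{Dv(x+ure)-Dv(x)\}\dd x$, with $\Gamma=\OO(L^3)$ even in $e$. The mean of the terms for $e$ and $-e$ equals
\[
-\frac12\int\{\Gamma(x+ure,e)-\Gamma(x,e)\}\{Dv(x+ure)-Dv(x)\}\dd x=O(L^{m+2}r^2).
\]
This proves (c). \qed

\subsection{The statistic}

At the cost of a constant, we may assume that there are six independent blocks of $n$ observations, with empirical measures $P_1,\dots,P_6$.

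\medskip\noindent{\em Screening.} Put $\hat c:=\int K_tP_4\dd P_5$ and $g:=f-\hat c$, so that $\|g\|\ge\Delta(\M,f)$. Under $H_0$ the function $g$ is constant, and
\begin{equation}\label{nullc}
\E g^2\le C(t^4+n^{-1}+n^{-2}t^{-m})\le C\eps^2 .
\end{equation}
Let $Z$ be the maximum of $|K_{\sqrt\delta}P_4-\hat c|$ over the points of the fifth block. With probability tending to one, these points are $\sqrt\delta$-dense in $\M$. By Bernstein's inequality and \eqref{bias}, it follows that $|Z-\|g\|_\infty|\le n^{-c}$ with probability tending to one. We reject $H_0$ if $Z>\frac12(\log n)^{-2}$. Under $H_0$ this has probability $o(1)$. From now on we condition on blocks four and five, and we may assume
\begin{equation}\label{small}
\|g\|_\infty\le(\log n)^{-2}.
\end{equation}
In particular, $1/(2A)\le\hat c\le2A$.

\medskip\noindent{\em Tangent planes.} Partition $\R^d$ into cubes of side $\delta$, and let $c_1>0$ be small. Suppose that a cube contains $m+1$ points of the sixth block that span a simplex of volume at least $c_1\delta^m$. Select one such simplex, by a rule that uses only the points in the cube. Call one of its vertices $a$ an {\em anchor}, and let $T_a$ be its affine hull. The edges have normal components $O(\delta^2)$, so $T_a$ makes an angle $O(\delta)$ with the tangent plane at $a$. Put
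\[
\chi_a(z):=(\delta/\ell)^m\chi((z-a)/\ell),\qquad\bar\chi:=\sum_a\chi_a .
\]

\begin{lemm}\label{anchors}
We have $\bar\chi\le C$ on $\M$, and $\int_\M\bar\chi g^2\ge c\|g\|^2$ with probability at least $1-C/(n\|g\|^2)$.
\end{lemm}

\noindent{\em Proof.} The part of $\M$ within $C\ell$ of a point $z\in\M$ meets $O((\ell/\delta)^m)$ cubes, which gives the first claim. Each cube carries volume at most $C\delta^m$. Hence at least $c(\ell/\delta)^m$ of the cubes within distance $\ell$ of $z$ carry volume at least $c\delta^m$. If $c_1$ is small, each of these has an anchor with probability at least $c$. So $\E\bar\chi(z)\ge c$.

Resampling one point affects at most two cubes. The resulting absolute change in $\int\bar\chi g^2$ is at most $C/n$, and its mean is at most $C\|g\|^2/n$. By the Efron--Stein inequality the variance is at most $C\|g\|^2/n$, and Chebyshev's inequality applies. \qed

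We now condition on the sixth block as well. Restrict $P_i$ to the ball of radius $C_1\ell$ around $a$, with $C_1$ large, and let $P_i^a$ be the orthogonal projection of this restriction onto $T_a$. On the region that matters below, $\E P_i^a$ has a density $q_a$ satisfying
\begin{equation}\label{proj}
q_a(x)-\hat c=g(z)+O(\ell^2),
\end{equation}
where $z\in\M$ projects to $x$. Define the control variate
\[
Y(F):=\sum_a\int_{T_a^3}\chi_a(x_1)F(x_1,x_2,x_3)\prod_{i=1}^3\big\{P_i^a(\mathrm dx_i)-\hat c\dd x_i\big\}.
\]
With $F_*(z_1,z_2,z_3):=K_t(z_2-z_1)K_t(z_3-z_1)$, the test statistic is
\begin{align*}
T_n:={}&\int\bar\chi\,(K_tP_2-\hat c)(K_tP_3-\hat c)\dd P_1-Y(F_*)\\
&+\sum_r\Big\{\int\bar\chi(z_1)F_r\dd(P_1\otimes P_2\otimes P_3)-Y(F_r)\Big\}.
\end{align*}

\begin{lemm}\label{meanvar}
Under \eqref{small}, the conditional mean and variance satisfy
\begin{align*}
\E T_n&=\hat c\int_\M\bar\chi\big\{g^2-gK_tg+(K_tg)^2\big\}+O(\eps^2+\eps\|g\|)+o(\|g\|^2),\\
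(\mathrm{Var}\,T_n)^{1/2}&\le C(\eps^2+\eps\|g\|).
\end{align*}
\end{lemm}

\noindent{\em Proof.} By \eqref{proj} and the inequality of arithmetic and geometric means, each control variate has mean $O(\int_\M(|g|+\ell^2)^3)$. By \eqref{scales} and \eqref{small}, these means sum to $o(\eps^2+\|g\|^2)$. Since $K_tf-\hat c=K_tg+O(\eps)$, the first integral in $T_n$ contributes $\hat c\int\bar\chi(K_tg)^2$, up to the stated errors.

In $\int\bar\chi F_r\,f\otimes f\otimes f$, write each factor as $\hat c+g$. The term without $g$ is $O(r^2L^2)$ by Lemma \ref{geom}(c). The other terms with a constant in position $1$ or $2$ are $O(rL\|g\|)$ by part (a). By part (b), the remaining terms equal
\[
\hat c\int\bar\chi\,g\,G_rg+O\big((L+\|g\|_\infty)\|g\|^2\big).
\]
Now $\sum_rG_r=K_b-K_t$ and $K_bg=g+O(\eps)$. This gives the mean, also in case (A), where $t=b$.

For the variance, consider one summand of $T_n$, setting $r=L=t$ for the first line. It is affine in each of $P_1,P_2,P_3$. Expand it in the centered measures $P_i-\E P_i$. A term of order $j$ has variance at most $Cn^{-j}$ times the squared $L^2(\M^j)$ norm of its integrand.

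The integrands of order one have norm $O(\eps+\|g\|)$. For the two kinds of integrals this follows from $K_tf-\hat c=K_tg+O(\eps)$ and from Lemma \ref{geom}(a). For the control variates it follows from \eqref{proj} and $\ell^4\le\eps$. As $n^{-1/2}\log n=o(\eps)$, the standard deviations sum to $o(\eps^2+\eps\|g\|)$.

The integrands of order two have squared norm $O(r^{-m})$. The standard deviations sum to $O(n^{-1}b^{-m/2})=O(\eps^2)$.

In order three, the anchor $a$ contributes the difference between the values of $\chi_aF$ at $(z_1,z_2,z_3)$ and at the projections of these points onto $T_a$. Chords of $\M$ near $a$ make an angle $O(\ell)$ with $T_a$. So projection changes the inner products of $(z_1-a)/\ell$, $(z_2-z_1)/r$ and $(z_3-z_1)/L$ by $O(\ell^2)$. The variance is therefore at most
\begin{equation}\label{third}
C\ell^4n^{-3}(rL)^{-m}.
\end{equation}
Either $\ell=\delta$ and $rL\ge t^2$, or $L\ge n^{-\eta}\delta$. Accordingly, \eqref{third} is at most
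\[
Cn^{2\eta m}(\rgeo/\eps)^{m+4}\eps^4\qquad\text{or}\qquad Cn^{\eta m}\ell^4\eps^4 .
\]
In case (A) there is a single summand, and both bounds are $O(\eps^4)$. In case (B) both are $O(n^{-c}\eps^4)$ if $\eta$ is small, which absorbs the number of summands. \qed

\noindent{\em Proof of Theorem \ref{upper}.} Reject $H_0$ if the screening step does, or if $T_n>C_2\eps^2$. By \eqref{nullc}, Lemma \ref{meanvar} and Chebyshev's inequality, the asymptotic level is arbitrarily small for large $C_2$. Now let $\Delta\ge C_3\eps$. Since $g^2-gu+u^2\ge\frac34g^2$ and $n\eps^2\to\infty$, Lemmas \ref{anchors} and \ref{meanvar} show that, for large $C_3$ and outside an event of probability $o(1)$, either the screening step rejects or the conditional mean of $T_n$ is at least $c\|g\|^2$. The standard deviation is then at most $C\|g\|^2/C_3$. Taking $C_3$ large makes the type II error arbitrarily small. \qed

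\section{Random wrinkles and proof of Theorem \ref{lower}}\label{seclower}

The auxiliary notation of Section \ref{secupper} is now dropped, except for $\delta=n^{-1/m}$. For finite measures, $H^2(\nu_0,\nu_1):=\int(\sqrt{\mathrm d\nu_0}-\sqrt{\mathrm d\nu_1})^2$.

\subsection{Matching pairs of points}

Let $\A$ be the algebra of smooth functions with compact support in $\{x\in\R^m:|x|<1/4\}$. Let $\sigma$ be a small parameter and $\eps:=\sigma^2$. A {\em type} $[w,\phi]$ consists of a {\em profile} $w\in\A$ and a polynomial $\phi$ in $\eps$ with coefficients in $\A$. It describes the graph of $\sigma w$ in $\R^{m+1}$, carrying the density $1+\eps\phi$. The projection of this measure onto $\R^m$ has density
\[
q=(1+\eps\phi)(1+\eps|\nabla w|^2)^{1/2}.
\]
The type is {\em uniform} if $\phi=0$. In the next lemma, unprimed functions are evaluated at $x$ and primed ones at $x'$.

\begin{lemm}\label{match}
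Let $k_0\ge3$ and $0\ne a_0\in\A$. There are probability laws $\pi_0,\pi_1$ on a fixed finite set of types, depending smoothly on $\eps$, such that
\begin{itemize}
\item[(a)] $\pi_0$ charges only uniform types, and $\pi_1$ gives $[0,a_0]$ probability at least $c$;
\item[(b)] at $\eps=0$, each profile has the same positive probability under both laws;
\item[(c)] $(\E_{\pi_1}-\E_{\pi_0})\,qq'w^jw'^k=O(\eps^{k_0})$ for $j+k\le2k_0$ and $x,x'\in\R^m$.
\end{itemize}
\end{lemm}

\noindent{\em Proof.} A {\em move} is a finite formal sum, with nonnegative real coefficients, of expressions
\[
\pm\eps^i[w,0]\quad(i\ge1),\qquad\eps^i\big([w,\phi]-[w,0]\big)\quad(i\ge0).
\]
Only uniform types occur with a minus sign. Let $\mathbf m(w)$ be the array $(w^jw'^k)_{j+k\le2k_0}$. Assign to a type the array $qq'\mathbf m(w)$, and extend linearly to moves. All Taylor coefficients in $\eps$ of these arrays lie in
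\[
\V:=\mathrm{span}\{aa'\mathbf m(w):a\in\R+\A,\ w\in\A\}.
\]
Let $\mathcal C$ be the set of $R\in\V$ such that some move has array $\eps^2R+O(\eps^3)$. This is a convex cone, and we claim that $\mathcal C=\V$.

The moves $\pm\eps^2[w,0]$ and $[w,\pm\eps a]-[w,0]$ show that $\mathcal C$ contains the subspace
\[
\V_1:=\mathrm{span}\{(a+a')\mathbf m(w):a\in\R+\A,\ w\in\A\}.
\]
By polarization and Vandermonde's determinant, every symmetric tensor in the algebraic tensor power $\A^{\otimes l}$, $l\le2k_0$, equals $\int w^{\otimes l}\dd\nu(w)$ for a finitely supported signed measure $\nu$ whose other moments of orders $0,\dots,2k_0$ vanish. For $l\ge1$ and $u\in\R+\A$, apply this to the symmetrization of $(uw)\otimes w^{\otimes(l-1)}$. The array $\int\mathbf m\dd\nu$ has entries $l^{-1}(ju+ku')w^jw'^k$ for $j+k=l$, and zeros elsewhere. Take $u=a$ and $u=a^2$, and use the identity
\[
(j+k)\,aa'=(a+a')(ja+ka')-(ja^2+ka'^2).
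\]
It follows that $aa'\{\mathbf m(w)-\mathbf m(0)\}\in\V_1$. Thus, modulo $\V_1$, an element of $\V$ is determined by its $(0,0)$ entry, and it remains to obtain $\pm aa'\mathbf m(0)$ for $0\ne a\in\A$.

The move $\frac12([0,a]+[0,-a])-[0,0]$ gives the plus sign. For the minus sign, take $\chi\in\A$ equal to one on the support of $a$, and put
\[
S(x,x'):=-\tfrac12(x_1-x_1')^2(a\chi'+\chi a'),
\]
where $x_1$ is the first coordinate of $x$. Choose $\nu$ as above with second moment $S$. Then $S(x,x)=0$, and differentiation on the diagonal gives $\int\frac12|\nabla w|^2\dd\nu=a$. Let $\tau$ be the total variation of $\nu$, and choose $\bar\nu$ as above with second moment $(a+a')S/\tau$. Consider the move
\[
\int\big([w,-\mathrm{sgn}\,\nu(\{w\})\,a/\tau]-[w,0]\big)\dd|\nu|(w)+\eps\int[w,0]\dd\bar\nu(w).
\]
At order $\eps$, the $(1,1)$ entries of its two parts cancel. The $(2,0)$ and $(0,2)$ entries vanish because $S(x,x)=0$, and all others vanish by the choice of $\nu$ and $\bar\nu$. At order $\eps^2$, the $(0,0)$ entry is
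\[
-(a+a')^2/\tau+aa'/\tau+u+u',\qquad u:=\int\tfrac12|\nabla w|^2\dd\bar\nu .
\]
Modulo $\V_1$, this gives $-aa'\mathbf m(0)/\tau$. The claim follows.

Start with the move $\frac12([0,a_0]+[0,-a_0])-[0,0]$. If the current array is $\eps^iR+O(\eps^{i+1})$, add $\eps^{i-2}$ times a move that realizes $-R$. After finitely many steps the array is $O(\eps^{k_0})$. Assign the terms with a plus sign to $\pi_1$ and those with a minus sign to $\pi_0$. Add $[w,0]$ to both, for each profile $w$ that occurs. Evaluating the $(0,0)$ entry outside all supports shows that the total masses differ by $O(\eps^{k_0})$. Normalizing gives (a)--(c). \qed

We need these surfaces in a tilted position. For small $p\in\R^m$, choose a rotation that takes $\R^m\times\{0\}$ to the graph of $x\mapsto p\cdot x$, depends smoothly on $p$, and is the identity at $p=0$. It takes the surface of a type to the graph of $p\cdot x+\sigma\tilde w(x)$, with projected density $(1+|p|^2)^{1/2}\tilde q(x)$, say. The functions $\tilde w$ and $\tilde q-1$ are smooth in $(x,p,\sigma)$ and are supported in $|x|\le1/3$. Subscripts denote evaluation at points $x_1,x_2,x_3\in\R^m$.

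\begin{lemm}\label{tilt}
The following bounds hold uniformly in $x_1,x_2,x_3$ and $p$, and also after any fixed number of differentiations in $p$.
\begin{itemize}
\item[(a)] $(\E_{\pi_1}-\E_{\pi_0})\,\tilde q_1\tilde q_2\tilde w_1^j\tilde w_2^k=O(\sigma^{k_0})$ for $j+k\le k_0$.
\item[(b)] $(\E_{\pi_1}-\E_{\pi_0})\,\tilde q_1\tilde q_2\tilde q_3\tilde w_1^i\tilde w_2^j\tilde w_3^k$ is $O(\eps)$, and it is $O(\eps\sigma)$ if $i+j+k\le1$.
\end{itemize}
\end{lemm}

\noindent{\em Proof.} (a) The point $(y,\sigma w(y))$ is taken to the point above $x=B_py+\sigma w(y)u_p$, for some matrix $B_p$ and vector $u_p$, and $\tilde w(x)=(1+|p|^2)^{1/2}w(y)$. Integrate the left-hand side against a test function of $(x_1,x_2)$, change variables to $(y_1,y_2)$, and expand the test function in $\sigma$. By Lemma \ref{match}(c) the integral is $O(\sigma^{k_0})$. Hence the Taylor coefficients in $\sigma$ of the left-hand side vanish identically below order $k_0$, and smoothness gives the claim. Taking $x_2$ outside the supports yields the same bound for one point.

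(b) Passing from $\pi_0$ to $\pi_1$ changes the probability of a profile, and the value of $\tilde q$ for that profile, by $O(\eps)$. This gives the first bound. For the second we may assume $j=k=0$. Write $\tilde q_2\tilde q_3=\tilde q_2+\tilde q_3-1+(\tilde q_2-1)(\tilde q_3-1)$, and use (a) together with $\tilde q-1=O(\sigma)$. \qed

The next lemma turns bounds on moments into a bound on $H$. Fix an integer $N$, and let $\varphi=\zeta^{2N}$ be a probability density on $\R^{m+1}$, where $\zeta\ge0$ is smooth and supported in the unit ball.

\begin{lemm}\label{smooth}
For $w$ in a fixed finite set, let $W_{w,0},W_{w,1}\ge c$ be functions and let $\Lambda_w$ be $\R^{m+1}$-valued maps on the ball of radius $2$, with $C^{N+1}$ norms at most $C$ and $\gamma$ respectively, where $\gamma$ is small. Let $\nu_i$ be the sum over $w$ of the images of $W_{w,i}\varphi\dd\xi$ under $\xi\mapsto\xi+\Lambda_w(\xi)$. Suppose that
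\[
D_\alpha:=\sum_w(W_{w,1}-W_{w,0})\Lambda_w^\alpha
\]
has $C^N$ norm at most $D\le1$ for all multi-indices with $|\alpha|<N$. Then $H^2(\nu_0,\nu_1)\le C(D^2+\gamma^N)$.
\end{lemm}

\noindent{\em Proof.} Let $p_i$ be the density of $\nu_i$. Expand the image densities under $\xi+u\Lambda_w(\xi)$ in powers of $u$, and identify the coefficients by integrating against test functions. This gives
\[
p_1-p_0=\sum_{|\alpha|<N}\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial^\alpha(\varphi D_\alpha)+O(\gamma^N)=O(D\zeta^N+\gamma^N).
\]
Let $C'$ be large. Where $\zeta\le C'\gamma$ or $D\zeta^N\le\gamma^N$, we have $(\sqrt{p_1}-\sqrt{p_0})^2\le|p_1-p_0|\le C\gamma^N$. Elsewhere $p_0\ge c\zeta^{2N}$, because $\zeta$ is Lipschitz, and so $(\sqrt{p_1}-\sqrt{p_0})^2\le(p_1-p_0)^2/p_0\le CD^2$. The supports are bounded. \qed

\subsection{Proof of Theorem \ref{lower}}

Fix a smooth compact hypersurface $\M_0\subset\R^{m+1}\subset\R^d$ without boundary, with reach at least $2$, that contains $[-1,2]^m\times\{0\}$. The bound with $\rden$ is that of \cite{In} and \cite{APS}. Add to the uniform density on $\M_0$ disjoint mean-zero bumps of width $b$ and height $cb^s$ in $[0,1]^m$, with independent random signs. Then $\Delta\asymp b^s$, and the likelihood ratio of the mixture has second moment at most $\exp(Cn^2b^{4s+m})$.

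By Remark (ii), it remains to prove the bound with $\rgeo$ for $m\ge15$. We choose constants in the following order: $\eta>0$ small, $N\ge2/\eta$, $k_0\ge N$ large, $\lambda>0$ small, and $c_0>0$ small. The constants $c,C$ do not depend on $c_0$.

\medskip\noindent{\em Step 1: the random manifold.} Place $\lfloor1/\delta\rfloor^m$ non-overlapping cubes of side $d_0=\delta$ in $[0,1]^m$, and call them cubes of level $0$. To obtain level $l\ge1$, cut each cube of level $l-1$ into $2^m$ equal cubes, and shrink each about its center by the factor $1-(l+1)^{-2}$. The side length satisfies $2^{-l-1}\delta\le d_l\le2^{-l}\delta$, so the total volume at each level is bounded below. Stop at the first level at which $t:=d_l$ satisfies $t^2\le c_0\rgeo$. The cubes of that level are the {\em cells}. Put
\[
\sigma:=\lambda t,\qquad\eps=\sigma^2,\qquad h:=t/\delta .
\]
Then $h$ is of the order of a negative power of $n$, and $\sigma\le h^2$.

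For a cube $Q$ of level $l\ge1$ with center $x_Q$, let $\chi_Q$ be a smooth cutoff that equals one on $Q$ and is supported in the cube from which $Q$ was shrunk. Its $j$th derivatives are $O(((l+1)^2/d_l)^j)$. With independent vectors $\xi_Q$ of density $\varphi$, put
\[
v(x):=\lambda\sum_Q\frac{d_l^2}{(l+1)^4}\,\chi_Q(x)\Big\langle\xi_Q,\Big(1,\frac{x-x_Q}{d_l}\Big)\Big\rangle .
\]
The Hessians of the summands live on disjoint sets. Hence $\|v\|_{C^2}\le C\lambda$, and moreover $|\nabla v|\le C\delta$.

On each cell $Q$ the function $v$ is affine, with gradient $p$, say. Under hypothesis $i\in\{0,1\}$, draw the types of the cells independently from $\pi_i$. Add $t\sigma\tilde w((x-x_Q)/t)$ to $v$ on $Q$, and give this piece of the graph the density $1+\eps\phi$ of its type, transported by the rotation and the scaling. Let $\M$ be $\M_0$ with $[0,1]^m\times\{0\}$ replaced by the resulting graph. Let $\mu$ be the measure on $\M$ with these densities above the cells and density one elsewhere.

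Both the graph and the deviation of the density from one have $C^2$ norm $O(\lambda)$. By the stability of the reach under diffeomorphisms that are $C^2$-close to the identity (Theorem 4.19 of \cite{Fe}), $\M$ and the density $f$ of $\mu/\mu(\M)$ form a pair in $\mathcal P_s$ if $\lambda$ is small. Under hypothesis $0$, $f$ is constant.

\medskip\noindent{\em Step 2: Poissonization.} Let $\Pi_i$ be the law just described, reweighted by $e^{n\mu(\M)}$. Different cubes of level $0$ remain independent, and the weight attached to each lies in $[1,e^2]$. By Lemma \ref{match}(a) and the law of large numbers, with $\Pi_1$-probability tending to one, at least a fixed fraction of the cells has type $[0,a_0]$. On that event
\begin{equation}\label{sep}
\Delta(\M,f)\ge c\eps\ge c\,c_0\rgeo .
\end{equation}

Observe a Poisson process with intensity $n\mu$. Since $\mu(\M)\ge2$, it supplies $n$ i.i.d.\ points with density $f$, with probability tending to one. So it suffices to show that its mixture laws under $\Pi_0$ and $\Pi_1$ are close.

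These laws factorize over the cubes of level $0$, and they agree elsewhere. Above such a cube $Q_0$, the law is proportional to $\sum_kn^k\E_i[\mu^{\otimes k}]/k!$, where $\E_i$ refers to the law before reweighting. This measure has mass at least one, so normalization multiplies $H^2$ by at most four. For $\mathbf x\in Q_0^k$, let $\nu_i^{\mathbf x}$ be the distribution of the $k$ heights above $\mathbf x$, weighted by the product of the projected densities at these points. As $n|Q_0|=1$, the squared Hellinger distance above $Q_0$ is at most
\begin{equation}\label{series}
4\sum_{k\ge1}\frac1{k!}\,\E_{\mathbf x}H^2(\nu_0^{\mathbf x},\nu_1^{\mathbf x}),
\end{equation}
where $\mathbf x$ consists of $k$ independent uniform points of $Q_0$. By Lemma \ref{match}(b), we always have
\begin{equation}\label{crude}
H^2(\nu_0^{\mathbf x},\nu_1^{\mathbf x})\le C^k\eps^2 .
\end{equation}

\medskip\noindent{\em Step 3: exceptional configurations.} Choose a level $l_0$ with $d_{l_0}\asymp tn^{2\eta}$. Let $T$ be a triple of points of $\mathbf x$ in a common cube of level $l_0$, whose parent contains no other point. Let $l(T)<l_0$ be the least level at which the cube containing $T$ contains no other point. Let $\theta(T)$ be the minimum of $1$ and the smallest altitude of $T$ divided by $t$. Put
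\[
\gamma(T):=h\,2^{l(T)}(l(T)+2)^4/\theta(T),
\]
and put $\gamma(T):=0$ for all other triples.

Condition on a given triple lying in a common cube of level $l_0$, or in a common cell. Then $\PP(\theta(T)\le u)\le Cu^{m-1}$. Given $T$, its cube of level $l$ contains a further point with probability at most $k2^{-lm}$. Since $m>7$, the conditional moments satisfy
\begin{equation}\label{gam}
\E\gamma(T)^j\le Ckh^j,\qquad j=4,6 .
\end{equation}

Call $\mathbf x$ exceptional if two points are within distance $1/n$, or four points lie in a cube of level $l_0-1$, or $\gamma(T)>n^{-\eta}$ for some $T$. For small $\eta$, the probability of this is at most
\begin{equation}\label{exc}
Ck^4\big\{n^{1-m}+(hn^{2\eta})^{3m}+(hn^{2\eta})^{2m}(hn^\eta)^6\big\}\le Ck^4(n^{-2}+h^{2m+4}).
\end{equation}

\medskip\noindent{\em Step 4: the other configurations.} Let $\mathbf x$ be non-exceptional. We claim that
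\begin{equation}\label{fine}
H^2(\nu_0^{\mathbf x},\nu_1^{\mathbf x})\le C^k\Big(n^{-2}+\eps^2\sum_{T\text{ in one cell}}\gamma(T)^4\Big).
\end{equation}
Replace $\pi_0$ by $\pi_1$ in one occupied cell at a time. There are at most $k$ steps, so by the triangle inequality it suffices to prove the bound for one step.

For the cell in question, we select an ancestor $Q$ that contains the same points as its parent. If the ancestor of level $l_0$ contains a triple $T$, take the one of level $l(T)+1$. Otherwise the ancestor of level $l_0$ contains one or two points, and one of the levels $l_0+1$, $l_0+2$ will do. Let $l$ be the level of $Q$. Condition on all vectors other than $\xi:=\xi_Q$, and on the types of all other cells, as we may by the convexity of $H^2$. The points outside $Q$ now have fixed heights and contribute a fixed weight, at most $2^k$.

Let $\tilde w_j$ be the value of the tilted profile at the point $x_j\in Q$, taken as zero if $x_j$ lies in no cell. Let $e_j$ be the vector of least norm whose addition to $\xi$ raises $v$ by $t\sigma$ at $x_j$ and leaves it unchanged at the other points in $Q$. The observed heights are then the values of $v$ with $\xi$ replaced by $\xi+\Lambda$, where
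\[
\Lambda:=\sum_j\tilde w_je_j .
\]
The $\tilde w_j$ and the projected densities depend on $\xi$ only through the slope of $v$, so their derivatives in $\xi$ are bounded.

If $Q$ contains a triple $T$, affine interpolation gives
\[
|e_j|\le\frac{Ct(l+1)^4}{d_l\,\theta(T)}\le C\gamma(T)\le Cn^{-\eta}.
\]
If $Q$ contains at most two points, then $|e_j|\le n$. In that case we use that the wrinkles $t\sigma\tilde w$ and their $\xi$-derivatives are $C\sigma$-Lipschitz in $x$, which bounds $\Lambda$ and its derivatives by $Ct(l+1)^4/d_l\le n^{-\eta}$.

In both cases Lemma \ref{smooth} applies with $\gamma=Cn^{-\eta}$, so that $\gamma^N\le Cn^{-2}$. Here $w$ is the profile of our cell, and $W_{w,i}$ is the sum, over the types with profile $w$, of their $\pi_i$-probability times the product of the projected densities at the points in $Q$.

If our cell contains at most two points, Lemma \ref{tilt}(a) gives $D\le C\sigma^{k_0}n^N\le n^{-1}$ for large $k_0$. If it contains a triple $T$, Lemma \ref{tilt}(b) gives
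\[
D\le C\eps\{\sigma+\gamma(T)^2\}\le C\eps\gamma(T)^2,
\]
because $\sigma\le h^2\le\gamma(T)^2$. Passing from $\xi+\Lambda$ to the heights cannot increase $H$. This proves \eqref{fine}.

\medskip\noindent{\em Step 5: conclusion.} A given triple lies in one cell with probability $O(h^{2m})$. By \eqref{crude}--\eqref{fine}, the series \eqref{series} is therefore $O(\eps^2h^{2m+4}+n^{-2})$. There are at most $n$ cubes of level $0$. So the squared Hellinger distance between the two mixtures is at most
\[
Cnt^4(t/\delta)^{2m+4}+o(1)=C(t^2/\rgeo)^{m+4}+o(1)\le Cc_0^{m+4}+o(1).
\]
In view of \eqref{sep}, letting $c_0\to0$ completes the proof. \qed

\section{Conclusions and open problems}

For manifolds without boundary and with reach bounded below, Theorems \ref{upper} and \ref{lower} determine the minimax exponent of goodness-of-fit testing in every dimension and for every $s\le2$. The unknown geometry affects this exponent exactly when $m\ge15$ and $s>s_m$.

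Several questions remain. For $m\ge15$ and $s_m\le s<2$, our bounds differ by a factor $n^{o(1)}$, and we do not know whether the true rate contains a logarithm. The test uses $s$ and $A$ and is calibrated by Chebyshev's inequality, so applications would need an adaptive version and a limit distribution. It would also be of interest to treat manifolds with boundary, and manifolds whose smoothness lies between the class $C^1$ of \cite{EHY} and the class considered here.

\end{document}
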